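# An Exact Augmented Lagrangian Function for Two-Sided Conic Constraints, and a Characterization of Symmetric Cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** Di Pillo, Liuzzi, Lucidi and Palagi constructed an exact augmented Lagrangian for the constraints $l\le g(x)\le u$ in which the sum of a minimum and a maximum lets the two bounds share one multiplier. We ask for which orderings this construction works. The inequalities refer to a proper cone in finite dimension, $u-l$ is interior to the cone, and minimum and maximum are defined by projection. We prove that the construction works for all bounds, with an inner product that may depend on the bounds, if and only if the cone is symmetric. Neither self-duality nor homogeneity is assumed. For symmetric cones we determine the admissible inner products and, under nondegeneracy and the usual global assumptions, we obtain an exact function with a single multiplier. For every other inner product there is a smooth nondegenerate problem on which the construction fails for all values of the penalty parameter.

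**Keywords:** exact augmented Lagrangian function, two-sided constraints, order interval, symmetric cone, semidefinite programming

## 1. Introduction and assumptions

We study the problem

$$\min\ f(x)\quad\text{subject to}\quad l\preceq g(x)\preceq u. \tag{P}$$

Here $\mathcal V$ is a real vector space of dimension $m\ge1$, and $v\preceq w$ means $w-v\in\mathcal K$. The cone $\mathcal K\subset\mathcal V$ is *proper*, that is, closed, convex, pointed and with nonempty interior. The functions $f:\mathcal S\to\mathbb R$ and $g:\mathcal S\to\mathcal V$ are twice continuously differentiable on an open set $\mathcal S\subseteq\mathbb R^n$. The bounds always satisfy $e:=u-l\in\operatorname{int}\mathcal K$. We write

$$\mathcal C=\{y: l\preceq y\preceq u\},\qquad \mathcal F=\{x\in\mathcal S: g(x)\in\mathcal C\}.$$

The set $\mathcal C$ is convex and compact.

Exact augmented Lagrangians for one-sided conic constraints were given by Fukuda and Lourenço [10] for the semidefinite cone, and by Dolgopolik [8] for the semidefinite and second order cones. They apply to Problem (P) in the split form

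$$\min\ f(x)\quad\text{subject to}\quad g(x)-u\preceq0,\quad l-g(x)\preceq0, \tag{1}$$

and then depend on $n+2m$ variables. For $\mathcal K=\mathbb R^m_+$, Di Pillo, Liuzzi, Lucidi and Palagi [6], building on Bertsekas [4], showed that $n+m$ variables suffice. Their penalty term is formed from the sum of a minimum, for the lower bound, and a maximum, for the upper bound. Both operations make sense for any cone once an inner product is chosen. We determine the cones for which the resulting function is still exact.

Given an inner product on $\mathcal V$, let $\Pi$ denote metric projection, let $N_{\mathcal C}$ be the normal cone to $\mathcal C$, and let $\nabla g(x):\mathcal V\to\mathbb R^n$ be the adjoint of the derivative of $g$. A *KKT pair* is a solution $(\bar x,\bar\lambda)$ of

$$\nabla f(\bar x)+\nabla g(\bar x)\bar\lambda=0,\qquad g(\bar x)\in\mathcal C,\qquad \bar\lambda\in N_{\mathcal C}(g(\bar x)). \tag{2}$$

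We call it an *optimal pair* if $\bar x$ is a global solution of (P). The cone $\mathcal K$ is *symmetric* if it is self-dual for some inner product and is homogeneous, meaning that its linear automorphisms act transitively on its interior.

We shall see that exactness forces the identity

$$\Pi_{\mathcal C}=\Pi_{l+\mathcal K}+\Pi_{u-\mathcal K}-I. \tag{3}$$

The cones that satisfy it depend on how much freedom is left in the bounds and in the inner product.

- For one pair of bounds, (3) holds exactly when $\mathcal K$ is self-dual and $e$ splits orthogonally along every face (Proposition 3.1). Some nonsymmetric cones qualify.
- For all bounds and a fixed inner product, (3) holds only for the orthant (Proposition 3.3).
- For all bounds and an inner product adapted to them, (3) holds exactly for the symmetric cones (Proposition 4.1). This is our main result.

It is well known that in a Euclidean Jordan algebra one projects onto the unit interval by clipping eigenvalues. To our knowledge, the converse given here is new. Earlier characterizations of symmetric cones start from facial homogeneity of a self-dual cone [3], from a self-scaled barrier (see [13]), or from a gauge-reversing map [18]. Condition (3) supplies no automorphism, barrier or inversion in advance.

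For symmetric cones we also prove the exactness of an explicit function of $n+m$ variables. This includes the converse property for local solutions, without the isolation hypothesis of [6, Proposition 6.2].

Our negative results concern the construction of [6] only. An augmented Lagrangian with one multiplier can always be written in terms of $\Pi_{\mathcal C}$ itself [17], but evaluating $\Pi_{\mathcal C}$ is in general a conic program of its own.

Fix a reference pair $(x^\circ,\lambda^\circ)\in\mathcal S\times\mathcal V$. The exactness results use the following conic versions of the assumptions of [6].

**Assumption A1.** The function $f$ is bounded below on $\mathcal S$, and $\|g(x^k)\|\to\infty$ whenever $x^k\in\mathcal S$ converges to a point of $\partial\mathcal S$.

**Assumption A2.** One of the following holds:

(a) $x^\circ\in\mathcal F$, and $f(x)\to\infty$ as $\|x\|\to\infty$ in $\mathcal S$;

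(b) $\mathcal S$ is bounded, and $\operatorname{dist}(g(\cdot),\mathcal C)^2$ has no stationary point in $\mathcal S\setminus\mathcal F$.

**Assumption A3.** For every $x\in\mathcal F$, the map $\nabla g(x)$ is injective on $\operatorname{span}N_{\mathcal C}(g(x))$.

Assumption A3 is the standard nondegeneracy condition. It implies Robinson's constraint qualification. Hence every local solution has a multiplier, and near every feasible point $\operatorname{dist}(x,\mathcal F)$ is bounded by a constant times $\operatorname{dist}(g(x),\mathcal C)$ [5, Theorems 3.9 and 2.87].

We end with some notation. Replacing $g$ by $g-l$, **we take $l=0$ and $u=e$ from now on**. We write $\mathcal K^*=\{a:\langle a,y\rangle\ge0\ \forall y\in\mathcal K\}$ and $[z]_+=\Pi_{\mathcal K^*}(z)$. Moreau's decomposition states that

$$a=[z]_+\iff a\in\mathcal K^*,\quad a-z\in\mathcal K,\quad \langle a,a-z\rangle=0. \tag{4}$$

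For $y\in\mathcal C$, let $N_l(y)=\mathcal K^*\cap y^\perp$ and $N_u(y)=\mathcal K^*\cap(e-y)^\perp$. Since $e/2$ is interior to both $\mathcal K$ and $e-\mathcal K$, we have [16, Corollary 23.8.1]

$$N_{\mathcal C}(y)=N_u(y)-N_l(y). \tag{5}$$

For $v\in\mathcal K$, the smallest face containing $v$ is the closed cone
$$\operatorname{face}(v)=\{w:0\preceq w\preceq tv\text{ for some }t>0\}.$$
An *extreme vector* is a generator of an extreme ray of $\mathcal K$. A star on an operator denotes its adjoint.

## 2. The augmented Lagrangian function

### The term $\gamma(x,\lambda;\epsilon)$

Define

$$\max\{v,w\}=w+[v-w]_+,\qquad \min\{v,w\}=w-[w-v]_+.$$

For the orthant these are the componentwise operations, and for symmetric cones they are the lattice-like operations of [12]. Given $\epsilon>0$, put

$$\tau=\frac{\epsilon}{1+\|\lambda\|^2}.$$

The formula of [6] then reads

$$\gamma(x,\lambda;\epsilon)=\min\{g(x)-l,-\tau\lambda\}+\max\{g(x)-u,-\tau\lambda\}+\tau\lambda. \tag{6}$$

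Equivalently,

$$\gamma=\rho(g(x)+\tau\lambda)-\tau\lambda,\qquad\text{where}\quad \rho(z)=[z-e]_+-[-z]_+. \tag{7}$$

For any real function $\eta(x,\lambda)$ that vanishes at the KKT pairs, we set

$$
\begin{aligned}
L_\eta(x,\lambda;\epsilon)&=f(x)+\langle\lambda,\gamma\rangle+\frac{\|\gamma\|^2}{2\tau}+\eta(x,\lambda)\\
&=f(x)+\frac{\|\rho(g(x)+\tau\lambda)\|^2-\|\tau\lambda\|^2}{2\tau}+\eta(x,\lambda).
\end{aligned} \tag{8}
$$

By (4), $\Pi_{\mathcal K}(z)=z+[-z]_+$ and $\Pi_{e-\mathcal K}(z)=z-[z-e]_+$. Thus (3) can be restated as follows.

**Definition 2.1.** The inner product is *compatible* with $e$ if $\rho(z)=z-\Pi_{\mathcal C}(z)$ for all $z\in\mathcal V$.

### The term $\eta(x,\lambda)$ for symmetric cones

Suppose that $\mathcal K$ is symmetric. By the Koecher–Vinberg theorem and homogeneity, $\mathcal V$ carries a Euclidean Jordan product $\circ$ whose cone of squares is $\mathcal K$ and whose unit is $e$. Let $v_j$ denote the component of $v$ in the $j$-th simple ideal, and consider the inner products

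$$\langle v,w\rangle=\sum_j\omega_j\operatorname{tr}(v_j\circ w_j),\qquad\omega_j>0. \tag{9}$$

We use the following facts from [9, Chapters III and IV].

- For each inner product (9), $\mathcal K$ is self-dual and multiplication by any element is self-adjoint. Two elements of $\mathcal K$ are orthogonal if and only if their product is zero.
- Every $y$ can be written as $\sum_i y_ic_i$, where the $c_i$ are orthogonal primitive idempotents with sum $e$. We have $y\in\mathcal K$ if and only if all $y_i\ge0$.
- The space $\mathcal V$ is the direct sum of the associated Peirce spaces $\mathcal V_{ij}$, $i\le j$. Multiplication by $y$ acts on $\mathcal V_{ij}$ as the scalar $(y_i+y_j)/2$.
- The extreme rays of $\mathcal K$ are generated by the primitive idempotents. Those of a simple ideal form a connected set.

Define the self-adjoint operator $D(y)$ by

$$D(y)w=y\circ((e-y)\circ w).$$

**Lemma 2.2.** *For an inner product (9) and every $y\in\mathcal C$, we have $\ker D(y)=\operatorname{span}N_{\mathcal C}(y)$.*

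**Proof:** On $\mathcal V_{ij}$, the operator $D(y)$ is the scalar $t(1-t)$, where $t=(y_i+y_j)/2$. Hence its kernel is the sum of the kernels of multiplication by $y$ and by $e-y$.

Since $0\le y_i\le1$, the first kernel is the sum of the $\mathcal V_{ij}$ with $y_i=y_j=0$. This is a subalgebra, so it is spanned by its intersection with $\mathcal K$, which is $N_l(y)$. In the same way the second kernel is spanned by $N_u(y)$. Now use (5). □

Set

$$M(x)=\nabla g(x)^*\nabla g(x)+D(g(x))^2,\qquad \varphi(x,\lambda)=M(x)\lambda+\nabla g(x)^*\nabla f(x). \tag{10}$$

This follows the least squares multiplier estimate of Glad and Polak [11], in the two-sided form of [6], with Jordan multiplication in place of diagonal matrices as in [10]. By Lemma 2.2, $\varphi$ vanishes at KKT pairs. Under Assumption A3, $M(x)$ is positive definite on $\mathcal F$. Our function is

$$L_b(x,\lambda;\epsilon)=f(x)+\langle\lambda,\gamma\rangle+\frac{\|\gamma\|^2}{2\tau}+\|\varphi(x,\lambda)\|^2. \tag{11}$$

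For $\mathcal K=\mathbb R^m_+$, $u_i-l_i=1$ and unit weights, this is the function of [6]. For the semidefinite cone one takes

$$v\circ w=\tfrac12(ve^{-1}w+we^{-1}v),\qquad\langle v,w\rangle=\operatorname{trace}(e^{-1}ve^{-1}w).$$

After $e=u-l$ has been factored once, an evaluation of $L_b$ needs one spectral decomposition and no inversion of $M(x)$.

## 3. Compatible inner products

In this section $\mathcal K$ is again an arbitrary proper cone. Our first result gives a geometric test for compatibility and shows that it can be detected arbitrarily close to $\mathcal C$. The proof is in Appendix A.1.

**Proposition 3.1.** *For a given inner product and $e\in\operatorname{int}\mathcal K$, the following are equivalent:*

(a) *the inner product is compatible with $e$;*

(b) *$\|\rho(z)\|=\operatorname{dist}(z,\mathcal C)$ for all $z$ in a neighborhood of $\mathcal C$;*

(c) *$\mathcal K=\mathcal K^*$, and for every $v\in\mathcal K$ there is $q\in\operatorname{face}(v)$ such that $e-q\in\mathcal K$ and $\langle v,e-q\rangle=0$.*

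The splitting in (c) is closely related to the trace vectors of Bellissard and Iochum [2]. For an extreme vector $v$, it says that

$$e-\frac{\langle v,e\rangle}{\|v\|^2}\,v\in\mathcal K. \tag{12}$$

We now show that no choice of $\eta$ or $\epsilon$ can make up for a lack of compatibility.

**Proposition 3.2.** *Suppose that the inner product is not compatible with $e$. Then there is an instance of (P) satisfying Assumptions A1–A3, with $f$ of class $C^\infty$ and $g$ linear and onto, that has the following property. For every $\eta$ vanishing at the KKT pairs and every $\epsilon>0$, some optimal pair is not a global minimizer of $L_\eta$.*

**Proof:** Since (b) of Proposition 3.1 fails, there are points $z^k$, $k\ge1$, with

$$\operatorname{dist}(z^k,\mathcal C)\le4^{-k^2},\qquad\|\rho(z^k)\|\ne\operatorname{dist}(z^k,\mathcal C).$$

Put $y^k=\Pi_{\mathcal C}(z^k)$ and $\lambda^k=k(z^k-y^k)$. Then $\lambda^k\in N_{\mathcal C}(y^k)$ and $\|\lambda^k\|\le1$.

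Identify $\mathcal S=\mathbb R^{m+1}$ isometrically with $\mathcal V\times\mathbb R$, and write $x=(y,s)$. Let $\chi:\mathbb R\to[0,1]$ be a smooth function supported in $(1/2,1)$ that attains the value 1. Let $\theta\ge0$ be smooth, zero on $\mathcal C\times[0,1]$, and equal to $\|x\|^2$ for large $\|x\|$. Define

$$g(y,s)=y,\qquad f(y,s)=\theta(y,s)+\sum_{k\ge1}\chi(2^ks)\langle\lambda^k,y^k-y\rangle.$$

The series and all its derivatives converge locally uniformly, because $\sum_k2^{jk}\|\lambda^k\|<\infty$ for every $j$. Its sum grows at most linearly. Thus $f$ is smooth and coercive, and Assumptions A1, A2(a) and A3 hold with any feasible $x^\circ$. Moreover, $f\ge0$ on $\mathcal F$.

Given $k$ and $t\in[0,1]$, choose $s\in[2^{-k-1},2^{-k}]$ with $\chi(2^ks)=t$. Then $f(y^k,s)=0$, and $((y^k,s),t\lambda^k)$ is an optimal pair. For $t=0$, formula (8) gives $L_\eta=0$ at this pair.

Now fix $\epsilon>0$ and take $k>2/\epsilon$. By continuity there is $t\in(0,1)$ with

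$$\frac{\epsilon t}{1+t^2\|\lambda^k\|^2}=\frac1k.$$

At the corresponding optimal pair we have $g(x)+\tau\lambda=z^k$ and $\|\tau\lambda\|=\operatorname{dist}(z^k,\mathcal C)$. Hence (8) gives $L_\eta\ne0$. So $L_\eta$ takes two different values on optimal pairs. □

The next result singles out the setting of [6].

**Proposition 3.3.** *A fixed inner product is compatible with every $e\in\operatorname{int}\mathcal K$ if and only if $\mathcal K$ is generated by an orthogonal basis.*

**Proof:** For such a cone, (3) holds coordinate by coordinate. Conversely, suppose that the inner product is compatible with every $e$. Then $\mathcal K$ is self-dual, and by continuity (12) holds for all $e\in\mathcal K$. Taking $e$ extreme shows that any two extreme vectors are parallel or orthogonal. □

Compatibility with a single $e$ does not force symmetry.

**Example 3.4.** Let $h=\sqrt{\cos(\pi/5)}$, and let $\mathcal K\subset\mathbb R^3$ be generated by

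$$v^j=(\cos(2\pi j/5),\ \sin(2\pi j/5),\ h),\qquad j\in\mathbb Z/5\mathbb Z.$$

The vector $v^j$ is an inner normal to the facet generated by $v^{j+2}$ and $v^{j+3}$. So $\mathcal K$ is self-dual for the standard inner product, as observed in [1]. For $e=(0,0,1)$,

$$2h(1+h^2)\,e=2h^2v^j+(v^{j+2}+v^{j+3}).$$

This verifies condition (c) of Proposition 3.1 for all rays and facets. The two remaining faces are handled by $q=0$ and $q=e$. Thus (3) holds. The cone is not symmetric, since up to isomorphism the only three-dimensional symmetric cones are the orthant and the second order cone.

**Proposition 3.5.** *Let $\mathcal K$ be symmetric and $e\in\operatorname{int}\mathcal K$. The inner products compatible with $e$ are exactly those in (9).*

**Proof:** For an inner product (9), condition (c) of Proposition 3.1 holds when $q$ is the sum of the spectral idempotents of $v$ with positive eigenvalue.

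Conversely, write a compatible inner product as $\operatorname{tr}((Tv)\circ w)$. Since $\mathcal K$ is self-dual for this inner product and for the trace inner product, $T\mathcal K=\mathcal K$. Let $c$ be a primitive idempotent. Condition (c) gives $t\ge0$ such that

$$e-tc\in\mathcal K,\qquad\operatorname{tr}((Tc)\circ(e-tc))=0.$$

The second relation puts $e-tc$ on the boundary of $\mathcal K$, so $t=1$. It follows that $(Tc)\circ(e-c)=0$, and hence $Tc\in\mathbb Rc$.

Every primitive idempotent is therefore an eigenvector of $T$. By connectedness, $T$ is a positive multiple of the identity on each simple ideal. □

In particular, for semidefinite constraints the Frobenius inner product is compatible only when $u-l$ is a multiple of the identity matrix. For all other bounds it is subject to the failure described in Proposition 3.2.

## 4. Characterization of symmetric cones

We now let the bounds vary and allow the inner product to vary with them.

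**Proposition 4.1.** *A proper cone $\mathcal K$ is symmetric if and only if every $e\in\operatorname{int}\mathcal K$ admits a compatible inner product.*

One implication is contained in Proposition 3.5. For the rest of this section we assume that every interior point admits a compatible inner product. We first show that $\mathcal K$ must have many infinitesimal automorphisms. We then show that its extreme vectors lie in finitely many orbits, and we use these orbits to decompose the cone.

Let $\Gamma$ be the group of linear automorphisms of $\mathcal K$. It is a closed subgroup of $GL(\mathcal V)$. Let $\Gamma_0$ be its identity component and $\mathfrak a$ its Lie algebra. Note that $I\in\mathfrak a$. We use the fact that $\log T\in\mathfrak a$ for every $T\in\Gamma$ sufficiently close to $I$ [14, Theorem 3.42].

Let $\mathcal P$ be the set of inner products for which $\mathcal K$ is self-dual. By Proposition 3.1, it contains every compatible inner product. If $\sigma,\sigma'\in\mathcal P$, then

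$$\sigma'(v,w)=\sigma(Tv,w),\qquad T\in\Gamma, \tag{13}$$

where $T$ is self-adjoint and positive definite for $\sigma$. Indeed, the two self-dualities give $v\in\mathcal K\iff Tv\in\mathcal K$. Let $E(\sigma)$ be the set of interior points with which $\sigma$ is compatible.

**Lemma 4.2.** *There is $\sigma\in\mathcal P$ such that the vectors $Ye$, with $Y\in\mathfrak a$ and $e\in E(\sigma)$, span $\mathcal V$.*

**Proof:** The group $\Gamma$ acts on $\mathcal P$ by $(R\cdot\sigma)(v,w)=\sigma(R^{-1}v,R^{-1}w)$, and $E(R\cdot\sigma)=RE(\sigma)$. If $\sigma'$ in (13) is close to $\sigma$, then $\log T\in\mathfrak a$. Hence $T^{-1/2}\in\Gamma_0$ and $\sigma'=T^{-1/2}\cdot\sigma$.

The $\Gamma_0$-orbits are therefore open in $\mathcal P$, so there are at most countably many. If $\sigma_j$ are representatives, our assumption gives

$$\operatorname{int}\mathcal K=\bigcup_j\Gamma_0E(\sigma_j).$$

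Consequently, for some $j$ and $Z=\operatorname{span}E(\sigma_j)$, the image of the smooth map

$$\Gamma_0\times Z\to\mathcal V,\qquad(R,z)\mapsto Rz,$$

is not a null set. By Sard's theorem, its differential is onto at some point $(R,z)$. The range of that differential is $R(\mathfrak az+Z)$. Thus $\mathfrak az+Z=\mathcal V$, and the claim follows because $I\in\mathfrak a$. □

From now on $\langle\cdot,\cdot\rangle$ is the inner product given by Lemma 4.2, and $E=E(\sigma)$. Since $\mathcal K$ is self-dual, $\Gamma$ and $\mathfrak a$ are closed under taking adjoints.

Let $\mathcal X$ be the set of nonzero limits of extreme vectors. It is invariant under $\Gamma$. By continuity, (12) holds for every $v\in\mathcal X$ whenever the inner product used in it is compatible with $e$.

**Lemma 4.3.** *The set $\mathcal X$ is a finite union of $\Gamma_0$-orbits. For every $e\in E$, the function $h_e(v)=\langle v,e\rangle/\|v\|$ is constant on each of them.*

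**Proof:** Let $e\in E$, and let $v,w\in\mathcal X$ be unit vectors. Taking the inner product of (12) with $w$ gives

$$h_e(w)\ge\langle v,w\rangle h_e(v)=\bigl(1-\tfrac12\|v-w\|^2\bigr)h_e(v).$$

Exchanging $v$ and $w$, we obtain

$$|h_e(v)-h_e(w)|\le\tfrac12\|e\|\,\|v-w\|^2. \tag{14}$$

Call $d$ *tangent* at $v\in\mathcal X$ if $d=\lim_k(v^k-v)/t_k$ for some $v^k\in\mathcal X$ and $t_k\downarrow0$. The function $h_e$ is smooth and homogeneous of degree zero, so (14) gives $h_e(v^k)-h_e(v)=O(t_k^2)$. Its derivative in the direction $d$ therefore vanishes, that is,

$$\langle d,e\rangle\|v\|^2=\langle d,v\rangle\langle v,e\rangle. \tag{15}$$

In particular, $h_e$ is constant along smooth curves in $\mathcal X$, and hence on each $\Gamma_0$-orbit.

We claim that a tangent vector $d$ at $v$ which is orthogonal to $\mathfrak av$ must be zero. Take $Y\in\mathfrak a$ and put $R_t=\exp(tY)$. Since $I$ and $Y+Y^*$ belong to $\mathfrak a$,

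$$\langle R_td,R_tv\rangle=\langle d,v\rangle+t\langle d,(Y+Y^*)v\rangle+O(t^2)=O(t^2).$$

The vector $R_td$ is tangent at $R_tv$, so (15) yields $\langle R_td,e\rangle=O(t^2)$. Hence $\langle d,Y^*e\rangle=0$ for all $Y\in\mathfrak a$ and $e\in E$. By Lemma 4.2, $d=0$.

Next we show that each orbit $\Gamma_0v$ is open in $\mathcal X$. Otherwise there are $v^k\in\mathcal X\setminus\Gamma_0v$ converging to $v$. The map $(R,d)\mapsto R(v+d)$, defined on $\Gamma_0\times(\mathfrak av)^\perp$, is a submersion at $(I,0)$. So for large $k$ we can write

$$v^k=R_k(v+d^k),\qquad R_k\in\Gamma_0,\quad d^k\perp\mathfrak av,\quad d^k\to0.$$

Here $v+d^k\in\mathcal X$ and $d^k\ne0$. Any limit point of $d^k/\|d^k\|$ contradicts the claim.

The orbits are invariant under positive scaling. They thus partition the compact set $\{v\in\mathcal X:\|v\|=1\}$ into nonempty relatively open subsets, and there can be only finitely many. □

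**Lemma 4.4.** *Let $W_1,\dots,W_r$ be the distinct linear spans of the $\Gamma_0$-orbits in $\mathcal X$. These spaces are mutually orthogonal, and $\mathcal K=\sum_i(\mathcal K\cap W_i)$.*

**Proof:** Since $\Gamma_0$ is normal in $\Gamma$, the group $\Gamma$ permutes the finitely many orbits. If $T\in\Gamma$ is self-adjoint and positive definite, some power $T^N$, $N\ge1$, therefore preserves every $W_i$. As $T$ is a polynomial in $T^N$, it preserves every $W_i$ too.

Let $v\in\mathcal X\cap W_i$, and let $w$ be an extreme vector with $\langle v,w\rangle>0$. We show that $w\in W_i$. Scale $w$ so that $\langle v,w\rangle=1$, and consider the nonempty closed convex set

$$H=\{a\in\mathcal K\cap W_i:\langle v,a\rangle=1\}.$$

Take any $z\in\operatorname{int}\mathcal K$, and write an inner product compatible with $z$ in the form (13). For this inner product, (12) reads

$$z-\frac{\langle Tv,z\rangle}{\langle Tv,v\rangle}\,v\in\mathcal K.$$

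Take the inner product with $w$. Since $Tv/\langle Tv,v\rangle\in H$, we obtain

$$\langle w,z\rangle\ge\inf_{a\in H}\langle a,z\rangle. \tag{16}$$

This extends to every $z\in\mathcal K$: apply it to $z+\delta z'$ with $z'$ interior, use $\langle a,z'\rangle\ge0$, and let $\delta\downarrow0$.

The convex set $H+\mathcal K$ is closed, because $\|a\|\le\|a+b\|$ for $a,b\in\mathcal K$. A linear functional bounded below on it is represented by an element of $\mathcal K$. Thus (16) and the separation theorem give $w\in H+\mathcal K$. Since $w$ is extreme and $0\notin H$, the vector $w$ is a positive multiple of an element of $H$. So $w\in W_i$.

The set $\mathcal X\cap W_i$ spans $W_i$. We have therefore shown that every extreme vector lies in $W_i\cup W_i^\perp$, and the same follows for every element of $\mathcal X$. An orbit is connected and does not contain zero, so it lies entirely in one of these two subspaces. Hence, for all $i$ and $j$, either $W_j\subseteq W_i$ or $W_j\perp W_i$. Exchanging the indices shows that distinct spaces are orthogonal. The last assertion holds because $\mathcal K$ is generated by its extreme vectors. □

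**Proof of Proposition 4.1:** Let $P_i$ be the orthogonal projection onto $W_i$. If $Y\in\mathfrak a$, then $\exp(tY)$ maps each $\mathcal K\cap W_i$ onto itself. The map $\exp(tYP_i)$ agrees with it on $W_i$ and is the identity on the other summands. By Lemma 4.4, $YP_i\in\mathfrak a$.

Fix $e\in E$, and let $e'$ be any other element of $E$. On an orbit spanning $W_i$, both $h_e$ and $h_{e'}$ are positive constants. If $\mu_i=h_{e'}/h_e$ on this orbit, then $e'-\mu_ie\perp W_i$. Hence $e'=\sum_i\mu_iP_ie$, and

$$Ye'=\Bigl(\sum_i\mu_iYP_i\Bigr)e\in\mathfrak ae\qquad\text{for all }Y\in\mathfrak a.$$

Lemma 4.2 now gives $\mathfrak ae=\mathcal V$, so the orbit $\Gamma_0e$ is open.

It follows that, for some $\beta>1$, this orbit contains $\{w:\beta^{-1}e\preceq w\preceq\beta e\}$. By invariance, the same holds with $e$ replaced by any point of the orbit and with the same $\beta$. If points $e^k$ of the orbit converge to $w\in\operatorname{int}\mathcal K$, then $\beta^{-1}e^k\preceq w\preceq\beta e^k$ for large $k$. So $w$ belongs to the orbit.

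The orbit is thus open and closed in the connected set $\operatorname{int}\mathcal K$, and it equals that set. Hence $\mathcal K$ is homogeneous. It is also self-dual, so it is symmetric. □

## 5. Preliminary properties and first order analysis of $L_b$

From here through Proposition 6.3, $\mathcal K$ is symmetric, the inner product is of the form (9), and Assumptions A1–A3 hold. The analysis in this section follows the pattern of [6, 7], with Lemma 2.2 replacing the componentwise arguments.

Put $y=\Pi_{\mathcal C}(g(x)+\tau\lambda)$. Compatibility and (7) give

$$\gamma=g(x)-y,\qquad\nu:=\lambda+\gamma/\tau\in N_{\mathcal C}(y). \tag{17}$$

In particular, $\gamma=0$ if and only if $g(x)\in\mathcal C$ and $\lambda\in N_{\mathcal C}(g(x))$.

The function $\|\rho\|^2=\operatorname{dist}(\cdot,\mathcal C)^2$ is continuously differentiable, with gradient $2\rho$. By (8), $L_b$ is continuously differentiable, and

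$$\nabla_xL_b=\nabla f+\nabla g\,\nu+Q\varphi, \tag{18}$$

$$\nabla_\lambda L_b=\gamma+\frac{\|\gamma\|^2}{\epsilon}\lambda+2M\varphi. \tag{19}$$

Here $Q=2\nabla_x\varphi$ is continuous in $(x,\lambda)$ and affine in $\lambda$.

**Proposition 5.1.** *For every $\epsilon>0$:*

(a) *each KKT pair $(\bar x,\bar\lambda)$ is stationary for $L_b$, and $L_b(\bar x,\bar\lambda;\epsilon)=f(\bar x)$;*

(b) *$L_b\le f+\|\varphi\|^2$ on $\mathcal F\times\mathcal V$;*

(c) *on $\mathcal S\times\mathcal V$,*

$$L_b\ge f-\frac\epsilon2+\frac{\|\gamma\|^2+(\|\lambda\|\,\|\gamma\|-\epsilon)^2}{2\epsilon}+\|\varphi\|^2. \tag{20}$$

**Proof:** At a KKT pair, $\gamma=0$ and $\varphi=0$, so (a) follows from (11), (18) and (19). For feasible $x$ we have $\operatorname{dist}(g(x)+\tau\lambda,\mathcal C)\le\|\tau\lambda\|$, so (8) gives (b). For (c), insert $\langle\lambda,\gamma\rangle\ge-\|\lambda\|\,\|\gamma\|$ and the definition of $\tau$ in (11). □

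Consider the level set

$$\Omega(\epsilon)=\{(x,\lambda)\in\mathcal S\times\mathcal V:L_b(x,\lambda;\epsilon)\le L_b(x^\circ,\lambda^\circ;\epsilon)\}.$$

In the estimates below, $\kappa$ denotes a positive constant that may change from line to line. It does not depend on $x$, $\lambda$ or $\epsilon$ in the range under consideration.

**Proposition 5.2.** *Given $\epsilon_M>0$, there is a compact set $\mathcal B\subset\mathcal S$ such that, for every $\epsilon\in(0,\epsilon_M]$, the set $\Omega(\epsilon)$ is a compact subset of $\mathcal B\times\mathcal V$. Under Assumption A2(a), we also have $\operatorname{dist}(g(x),\mathcal C)^2\le\kappa\epsilon$ on $\Omega(\epsilon)$.*

**Proof:** We have $L_b(x^\circ,\lambda^\circ;\epsilon)\le\kappa/\epsilon$. Under A2(a), Proposition 5.1(b) improves this bound to $\kappa$. Since $f$ is bounded below, (17) and (20) give

$$\operatorname{dist}(g(x),\mathcal C)^2\le\|\gamma\|^2\le\kappa\qquad\text{on }\Omega(\epsilon).$$

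Under A2(a) they give the bound $\kappa\epsilon$, and also $f(x)\le\kappa$.

In either case of A2, both $x$ and $g(x)$ are thus bounded on $\Omega(\epsilon)$, uniformly in $\epsilon$. Let $\mathcal B$ be the closure of the set of all these points $x$. By A1, it is a compact subset of $\mathcal S$. In particular, $\Omega(\epsilon)$ is closed.

Fix $\epsilon$, and suppose that $(x^k,\lambda^k)\in\Omega(\epsilon)$, $x^k\to\bar x$ and $\|\lambda^k\|\to\infty$. By (20), $\|\lambda^k\|\,\|\gamma^k\|$ and $\|\varphi^k\|$ are bounded. Hence $\gamma^k\to0$ and $\bar x\in\mathcal F$. But then $M(\bar x)$ is invertible, and (10) shows that $\lambda^k$ is bounded, a contradiction. □

We fix $\epsilon_M=1$ and the corresponding set $\mathcal B$.

**Proposition 5.3.** *For all sufficiently small $\epsilon>0$, every stationary point of $L_b$ in $\Omega(\epsilon)$ is a KKT pair.*

**Proof:** Otherwise there are $\epsilon_k\to0$ and stationary points $(x^k,\lambda^k)\in\Omega(\epsilon_k)$ that are not KKT pairs, with $x^k\to\bar x\in\mathcal B$. We omit the index $k$. On $\mathcal B\times\mathcal V$,

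$$\tau(1+\|\lambda\|)^2\le2\epsilon,\qquad\|Q\|+\|\varphi\|\le\kappa(1+\|\lambda\|). \tag{21}$$

Multiplying (18) by $\tau$ gives $\nabla g\,\rho(g+\tau\lambda)=O(\epsilon)$. In the limit, $\nabla g(\bar x)\rho(g(\bar x))=0$. Thus $\bar x$ is feasible under A2(b). Under A2(a), it is feasible by Proposition 5.2.

It follows from (7) that $\gamma\to0$. Also, $M^{-1}$ exists and is bounded for large $k$. Equation (19) then yields

$$\|\varphi\|\le\kappa\Bigl(\|\gamma\|+\frac{\|\lambda\|\,\|\gamma\|^2}{\epsilon}\Bigr). \tag{22}$$

Apply $\tau\nabla g^*$ to (18), and use the identity $\nabla g^*\nabla f+M\nu=\varphi+M\gamma/\tau$. We get

$$M\gamma=D(g)^2\,\tau\nu-\tau(I+\nabla g^*Q)\varphi. \tag{23}$$

By (17) and Lemma 2.2, $D(y)\nu=0$. Hence

$$\|D(g)^2\,\tau\nu\|=\|(D(g)^2-D(y)^2)(\gamma+\tau\lambda)\|\le\kappa\|\gamma\|(\|\gamma\|+\epsilon).$$

By (21) and (22), the last term of (23) satisfies the same bound. Therefore

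$$\|\gamma\|\le\kappa\|\gamma\|(\|\gamma\|+\epsilon),$$

which forces $\gamma=0$ for large $k$. Then $\varphi=0$ by (22), and (17) and (18) reduce to (2). This is a contradiction. □

## 6. Optimality results

For $x\in\mathcal F$, let $\lambda(x)=-M(x)^{-1}\nabla g(x)^*\nabla f(x)$. This function is continuous, and $\bar\lambda=\lambda(\bar x)$ at every KKT pair. By Proposition 5.1(b),

$$L_b(x,\lambda(x);\epsilon)\le f(x)\qquad\text{for all }x\in\mathcal F. \tag{24}$$

**Proposition 6.1.** *For all sufficiently small $\epsilon>0$:*

(a) *the global minimizers of $L_b$ on $\mathcal S\times\mathcal V$ are exactly the optimal pairs of (P);*

(b) *every unconstrained local minimizer $(\bar x,\bar\lambda)$ of $L_b$ that lies in $\Omega(\epsilon)$ is a KKT pair, and $\bar x$ is a local solution of (P).*

**Proof:** By Proposition 5.2, $L_b$ attains its minimum. Every minimizer $(\bar x,\bar\lambda)$ lies in $\Omega(\epsilon)$, so it is a KKT pair, and its value is $f(\bar x)$. By (24), $\bar x$ is a global solution. The two minimum values therefore agree, and Proposition 5.1(a) shows that every optimal pair minimizes $L_b$. This proves (a).

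In (b), the pair is a KKT pair by Proposition 5.3. For feasible $x$ near $\bar x$,

$$f(\bar x)=L_b(\bar x,\bar\lambda;\epsilon)\le L_b(x,\lambda(x);\epsilon)\le f(x).\qquad\square$$

The converse of (b) rests on the following lemma, proved in Appendix A.2.

**Lemma 6.2.** *For each $\hat x\in\mathcal F$ there are an open neighborhood $\mathcal U$ of $\hat x$ and numbers $\hat\epsilon,\kappa>0$ with the following property. Whenever $x\in\mathcal U$, $\lambda\in\mathcal V$ and $0<\epsilon\le\hat\epsilon$, some $x'\in\mathcal F$ satisfies*

$$\|x'-x\|\le\kappa\|\gamma(x,\lambda;\epsilon)\|,\qquad f(x')\le L_b(x,\lambda;\epsilon).$$

**Proposition 6.3.** *There is $\bar\epsilon>0$ such that, for every $\epsilon\in(0,\bar\epsilon]$ and every local solution $\bar x\in\mathcal B$ of (P), the pair $(\bar x,\lambda(\bar x))$ is a local minimizer of $L_b$.*

**Proof:** Cover $\mathcal B\cap\mathcal F$ by finitely many neighborhoods from Lemma 6.2, and let $\bar\epsilon$ be the least of their thresholds. The pair $(\bar x,\lambda(\bar x))$ is a KKT pair. As $(x,\lambda)$ tends to it, $\gamma\to0$ and hence $x'\to\bar x$. Near this pair, therefore,

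$$L_b(x,\lambda;\epsilon)\ge f(x')\ge f(\bar x)=L_b(\bar x,\lambda(\bar x);\epsilon).\qquad\square$$

We can now answer the question raised in Section 1.

**Proposition 6.4.** *For an arbitrary proper cone $\mathcal K$, the following are equivalent:*

(a) *$\mathcal K$ is symmetric;*

(b) *for all bounds with $u-l\in\operatorname{int}\mathcal K$, some inner product satisfies (3);*

(c) *for all bounds with $u-l\in\operatorname{int}\mathcal K$, some inner product has the following property: for every instance of (P) with these bounds that satisfies Assumptions A1–A3, there are $\epsilon>0$ and a function $\eta$ vanishing at the KKT pairs such that the global minimizers of $L_\eta$ are exactly the optimal pairs.*

*When these conditions hold, the inner products that serve in (b) and in (c) are exactly those in (9). In (c) one can then take $\eta=\|\varphi\|^2$ and any sufficiently small $\epsilon$.*

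**Proof:** Proposition 6.1 gives (a)⇒(c), with the stated choices. Proposition 3.2 shows that an inner product serving in (c) is compatible with $u-l$, so (c)⇒(b). Proposition 4.1 gives (b)⇒(a). The description of the inner products follows from Proposition 3.5. □

## A. Appendix

### A.1. Proof of Proposition 3.1

The implication (a)⇒(b) is immediate.

**(b) implies self-duality and (a).** Choose $\delta>0$ such that the identity in (b) holds whenever $\operatorname{dist}(z,\mathcal C)<\delta$.

*Step 1. If $y\in\mathcal C$, $b\in N_u(y)$ and $\|b\|<\delta$, then $y+b\in\mathcal K$.*

Put $z=y+b$ and $\alpha=[-z]_+$. By (4) and (5), $[z-e]_+=b$ and $\operatorname{dist}(z,\mathcal C)=\|b\|$. So (b) gives $\|b-\alpha\|=\|b\|$, that is, $2\langle\alpha,b\rangle=\|\alpha\|^2$. On the other hand,

$$\|\alpha\|^2=-\langle\alpha,y+b\rangle\le-\langle\alpha,b\rangle.$$

Hence $\alpha=0$, and $z\in\mathcal K$.

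Taking the inner product of $y+b$ with an element of $N_l(y)$ and rescaling $b$, we obtain

$$\langle a,b\rangle\ge0\qquad\text{for all }a\in N_l(y),\ b\in N_u(y). \tag{25}$$

*Step 2. Every $\lambda\in N_{\mathcal C}(y)$ equals $b-a$ for some mutually orthogonal $a\in N_l(y)$ and $b\in N_u(y)$.*

For small $t>0$, put

$$a_t=[-y-t\lambda]_+/t,\qquad b_t=[y+t\lambda-e]_+/t.$$

Since projections are nonexpansive, both vectors have norm at most $\|\lambda\|$. By (b), $\|b_t-a_t\|=\|\lambda\|$. By (4),

$$\|a_t\|^2+\frac{\langle a_t,y\rangle}{t}=-\langle a_t,\lambda\rangle,\qquad\|b_t\|^2+\frac{\langle b_t,e-y\rangle}{t}=\langle b_t,\lambda\rangle.$$

The two fractions are nonnegative and bounded. Hence any limit point $(a,b)$ of $(a_t,b_t)$ as $t\downarrow0$ satisfies $a\in N_l(y)$ and $b\in N_u(y)$. Using (25), we get

$$\|\lambda\|^2=\|b-a\|^2\le\|a\|^2+\|b\|^2\le\langle b-a,\lambda\rangle\le\|\lambda\|^2.$$

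Equality holds throughout, so $a\perp b$ and $b-a=\lambda$.

For arbitrary $z$, we can now write

$$z=y+b-a,\qquad y=\Pi_{\mathcal C}(z), \tag{26}$$

with $a$ and $b$ as in Step 2. By (4),

$$y+b\in\mathcal K\ \Rightarrow\ [-z]_+=a,\qquad e-y+a\in\mathcal K\ \Rightarrow\ [z-e]_+=b. \tag{27}$$

Since $\|b\|\le\|z-y\|$, Step 1 shows that $[-z]_+=a$ whenever $\operatorname{dist}(z,\mathcal C)<\delta$.

*Step 3. Let $a_0\in\mathcal K^*$ and $v\in\mathcal K\cap a_0^\perp$. Then $v\in N_u(q)$ for some $q\in\mathcal C\cap a_0^\perp$.*

Let $q$ maximize $\langle v,\cdot\rangle$ on $\mathcal C\cap a_0^\perp$. Put $z=q+t(v-a_0)$, where $t>0$ is so small that $\operatorname{dist}(z,\mathcal C)<\delta$. By (4), $[-z]_+=ta_0$. Therefore $a=ta_0$ in (26). This gives $y\in\mathcal C\cap a_0^\perp$ and $y+b=q+tv$. Consequently,

$$\|y-q\|^2=t\langle v,y-q\rangle-\langle b,y-q\rangle\le0,$$

by the choice of $q$ and because $\langle b,y-q\rangle=\langle b,e-q\rangle\ge0$. Thus $y=q$ and $tv=b\in N_u(q)$.

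*Step 4. The cone is self-dual.*

Step 3 with $a_0=0$ gives $\mathcal K\subseteq\mathcal K^*$. Next let $a_0$ generate an exposed ray of $\mathcal K^*$, so that $\mathcal K^*\cap v^\perp=\mathbb R_+a_0$ for some $v\in\mathcal K$. Take $q$ from Step 3. Then

$$e-q\in\mathcal K\cap v^\perp\subseteq\mathbb R_+a_0.$$

This vector is nonzero, since $\langle a_0,e-q\rangle=\langle a_0,e\rangle>0$. Hence $a_0\in\mathcal K$. A proper cone is the closed convex hull of its exposed rays [16, Corollary 18.7.1], so $\mathcal K^*\subseteq\mathcal K$.

Both premises in (27) now hold for every $z$. Therefore $\rho(z)=b-a=z-\Pi_{\mathcal C}(z)$, which is (a).

**(a) implies (c).** Self-duality has just been proved. For $v\in\mathcal K$ and $t>0$, compatibility gives

$$q_t:=\Pi_{\mathcal C}(tv)=tv-[tv-e]_+.$$

Thus $q_t\in\mathcal C\cap\operatorname{face}(v)$. By (4), $\langle v-q_t/t,\,e-q_t\rangle=0$. Any limit point $q$ of $q_t$ as $t\to\infty$ has the required properties.

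**(c) implies (a).** We show that the projection onto $\mathcal K$ is order preserving in the direction $e$. (Order preservation in all directions of $\mathcal K$ is the much stronger property studied in [15].)

Given $z$, apply (c) to $v=[-z]_+$. By self-duality, $z=[z]_+-v$, and so

$$z+te=\bigl([z]_++t(e-q)\bigr)-(v-tq).$$

For small $t\ge0$, both vectors in parentheses lie in $\mathcal K$. The first is orthogonal to $v$, and hence to all of $\operatorname{face}(v)$. By (4),

$$[z+te]_+=[z]_++t(e-q).$$

Since $z$ was arbitrary, the Lipschitz function $t\mapsto[z+te]_+$ has a right derivative in $\mathcal C$ at every $t$. Integrating over $[-1,0]$, we find

$$y:=z-\rho(z)=[z]_+-[z-e]_+\in\mathcal C.$$

From $0\preceq y\preceq[z]_+$ we get $[-z]_+\in N_l(y)$. Also $e-y=[e-z]_+-[-z]_+$, so $0\preceq e-y\preceq[e-z]_+$ and $[z-e]_+\in N_u(y)$. By (5), $z-y=\rho(z)\in N_{\mathcal C}(y)$. Thus $y=\Pi_{\mathcal C}(z)$. □

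### A.2. Proof of Lemma 6.2

By (17), $\|\gamma\|\le\operatorname{dist}(g(x),\mathcal C)+\epsilon$. By shrinking $\mathcal U$ and $\hat\epsilon$, we can therefore make $\|\gamma\|$ as small as needed, uniformly in $\lambda$. We may also assume that $M^{-1}$ is bounded on $\mathcal U$.

Put $w=M(x)^{-1}\gamma$ and $s=-\nabla g(x)w$. Taylor's formula, (10) and (17) give

$$g(x+s)=g(x)-\gamma+D(g(x))^2w+O(\|\gamma\|^2)=y+D(y)^2w+O(\|\gamma\|^2).$$

Let $\tilde y=\Pi_{\mathcal C}(y+D(y)^2w)$ and $\xi=y+D(y)^2w-\tilde y$. Then $\|\tilde y-y\|\le\kappa\|\gamma\|$ and $\xi\in N_{\mathcal C}(\tilde y)$. Hence $\langle\xi,y-\tilde y\rangle\le0$ and, by Lemma 2.2, $D(\tilde y)\xi=0$. It follows that

$$\|\xi\|^2\le\langle\xi,D(y)^2w\rangle=\langle(D(y)^2-D(\tilde y)^2)\xi,w\rangle\le\kappa\|\xi\|\,\|\gamma\|^2.$$

Thus $\operatorname{dist}(g(x+s),\mathcal C)\le\kappa\|\gamma\|^2$. By the error bound recalled after Assumption A3, there is $x'\in\mathcal F$ with $\|x'-x-s\|\le\kappa\|\gamma\|^2$. In particular, $\|x'-x\|\le\kappa\|\gamma\|$.

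Finally, (10) gives $-M^{-1}\nabla g^*\nabla f=\lambda-M^{-1}\varphi$. Therefore

$$
\begin{aligned}
f(x')&\le f(x)+\langle\lambda-M^{-1}\varphi,\gamma\rangle+\kappa\|\gamma\|^2\\
&\le f(x)+\langle\lambda,\gamma\rangle+\|\varphi\|^2+\kappa'\|\gamma\|^2,
\end{aligned}
$$

where $\kappa'$ does not depend on $x$, $\lambda$ or $\epsilon$. Since $\tau\le\epsilon$, the last expression is at most $L_b(x,\lambda;\epsilon)$ once $\hat\epsilon\le1/(2\kappa')$. □
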